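\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\HB}{\overline{\mathbb H}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\Jcal}{{\mathcal J}}
\newcommand{\Ucal}{{\mathcal U}}
\newcommand{\Scal}{{\mathcal S}}
\newcommand{\Wcal}{{\mathcal W}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Ocal}{{\mathcal O}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cl}{\operatorname{cl}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

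\title{The Widest Admissible Bandwidth Range of a Linear Disturbance
Observer: Finiteness and Growth near the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the widest interval of robustly stabilizing time
constants that a Q-filter of any order can give a linear disturbance
observer (DOB). The plant belongs to a scalar interval family, possibly
with non-minimum-phase members, and at least one nominal coefficient is
interior to its interval. Let $T^*$ be the supremal ratio of the
endpoints of an admissible interval. Under elementary necessary
conditions, we prove that $T^*$ is infinite if some real constant, used
in place of the filter, is robustly stabilizing. If no real constant is
even marginally stabilizing, then $T^*$ is finite and has an explicit
bound. An exact semialgebraic criterion decides the marginal case,
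provided that neither of at most two explicit constants is marginally
stabilizing. Near a threshold family that has a single, nonexceptional
marginal constant and satisfies a transversality condition, $\log T^*$
equals $\pi/2$ times a conformal modulus, up to a bounded error. We also
prove that a single strictly proper scalar plant can be stabilized over
arbitrarily wide ranges of time scales only if a static gain, possibly
infinite, marginally stabilizes it.
\end{abstract}

\noindent\textit{Keywords:} Disturbance observer, Robust stability,
Fundamental limitations, Conformal modulus

\section{Introduction}

A disturbance observer (DOB) is tuned through the time constant $\tau$
of its Q-filter, so the designer needs an interval of values of $\tau$
on which the loop is robustly stable. For minimum-phase plant families,
a suitable filter makes every small $\tau$ admissible \citep{SJ09}.
Bandwidth constraints for prescribed filters were studied by
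\citet{SO13}. For families that may contain non-minimum-phase plants,
\citet{CK26} proved that the admissible set of a given filter is a
finite union of open intervals and computed it exactly, and
\citet{KC26} optimized an $H_\infty$ cost over this set. In their
example all admissible intervals are bounded. These results fix the
shape of the filter. They do not tell whether a short interval is caused
by the filter or forced by the plants.

This paper addresses that question by optimizing over filters of all
orders. Theorem~\ref{thm:main} shows that arbitrarily wide intervals
exist only if a \emph{constant}, put in place of the filter, is at least
marginally stabilizing. It gives a necessary and sufficient condition
whenever at most two explicit constants fail to be marginally
stabilizing. Theorem~\ref{thm:mod} determines the widest range up to a
bounded factor near a nondegenerate threshold. In an example, the range
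becomes finite as soon as a numerator coefficient may reach
$-\varepsilon<0$, and its logarithm is asymptotic to
$\pi^2\sqrt{3/\varepsilon}$. Theorem~\ref{thm:single} shows that the
same obstruction governs a single plant with an unknown time scale. All
results concern stability of scalar systems, and the DOB results use
assumptions (A1) and (A2) below.

The closest results that hold over all linear time-invariant controllers
concern the achievable gain margin \citep{T80,KT85} and delay margin
\citep{MM07}. We know of no counterpart for a time scale. From the
gain-margin theory we borrow the use of the Schwarz--Pick lemma on a
slit plane. We also use the angle inequality of \citet{B31}, the view of
stabilization as avoidance \citep{B94}, and the length--area method
\citep{A73}.

\section{Problem Formulation}

We use the DOB loop of \citet{CK26}. Let $\HH$ be the open right
half-plane, and let $\HB$ be its closure including $\infty$. The plant is
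\[
P=\frac{N}{D}
=\frac{\beta_{n-\nu}s^{n-\nu}+\cdots+\beta_0}{\alpha_ns^n+\cdots+\alpha_0},
\qquad n\ge\nu\ge1 .
\]
A plant is identified with its coefficient vector, which ranges over a
compact box $\Pcal$. Throughout the box, $N$ and $D$ are coprime and
$\alpha_n\beta_{n-\nu}\ne0$. The nominal model is
$P_\nom=N_\nom/D_\nom\in\Pcal$. The outer-loop controller $C=N_C/D_C$ is
proper and written in coprime form. Put $\chi_P:=DD_C+NN_C$ and
$\chi_\nom:=\chi_{P_\nom}$.

A \emph{filter} is a real rational function $Q=N_Q/D_Q$ with $D_Q$
Hurwitz, $Q(0)=1$, and relative degree at least $\nu$. Its order is
unrestricted. It enters the loop as $Q(\tau s)$. The set of $\tau>0$ for
which the loop is robustly internally stable is denoted by $\Rcal(Q)$.
We use the following test; see \citet[Lemma~1]{CK26}.

\begin{lemma}\label{lem:delta}
We have $\tau\in\Rcal(Q)$ if and only if
\[
\delta(s;\tau;P)=\chi_PN_\nom D_Q(\tau s)+N_Q(\tau s)D_C(ND_\nom-N_\nom D)
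\]
is Hurwitz for every $P\in\Pcal$.
\end{lemma}

The standing assumptions are as follows.
\begin{enumerate}
\item[(A1)] $N_\nom$ and $\chi_\nom$ are Hurwitz, and $N(0)\neq0$ for
all $P\in\Pcal$.
\item[(A2)] At least one coefficient of $P_\nom$ is interior to its
interval.
\end{enumerate}
Setting $P=P_\nom$ or $s=0$ in Lemma~\ref{lem:delta} shows that every
$\Rcal(Q)$ is empty if (A1) fails.

For $q\in\CC$, define
\begin{equation}\label{eq:f}
f(s;q;P):=(1-q)\frac{\chi_P(s)}{\chi_\nom(s)}+q\frac{N(s)}{N_\nom(s)}
=:A_P(s)+qB_P(s).
\end{equation}
The functions $A_P$ and
$B_P=D_C(ND_\nom-N_\nom D)/(N_\nom\chi_\nom)$ are stable and proper, and
$\delta=N_\nom\chi_\nom D_Q(\tau s)f(s;Q(\tau s);P)$. For
$\lambda\in[0,1]$, the plant
$P_\lambda:=(1-\lambda)P_\nom+\lambda P$, formed coefficientwise,
belongs to $\Pcal$ and satisfies
\begin{equation}\label{eq:seg}
f(s;q;P_\lambda)=1-\lambda+\lambda f(s;q;P).
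\end{equation}
Since $Q(\infty)=0$ and $A_P(\infty)>0$, Lemma~\ref{lem:delta} and
\eqref{eq:seg} give
\begin{equation}\label{eq:slit}
\tau\in\Rcal(Q)\iff
f(s;Q(\tau s);P)\notin(-\infty,0]\quad\text{for all }s\in\HB,\ P\in\Pcal .
\end{equation}

The \emph{widest admissible range} is
\[
T^*:=\sup\{\tau_2/\tau_1:\ [\tau_1,\tau_2]\subset\Rcal(Q)
\text{ for some filter }Q\},
\]
with $T^*:=1$ if every $\Rcal(Q)$ is empty. A rescaled filter is again a
filter, so an admissible interval can always be taken to be
$[e^{-t},e^t]$.

\begin{problem}
Given $C$, $P_\nom$, and $\Pcal$, decide whether $T^*$ is finite, and
determine how it diverges as $\Pcal$ approaches a family with
$T^*=\infty$.
\end{problem}

\section{Main Result}

We first bound $T^*$ from above and below in terms of constant values of
$q$. We then derive the finiteness criterion and the growth law. The last
subsection treats a single plant.

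\subsection{Reformulation in Terms of Constants}

For $p\in\{0,\infty\}$, let
$\Jcal_p:=\{q\in\RR:f(p;q;P)>0\text{ for all }P\in\Pcal\}$. These are
open intervals, computed from the corners of $\Pcal$. By \eqref{eq:f},
$1\in\Jcal_0$ and $[0,1]\subset\Jcal_\infty$. The numbers $A_P(p)$ and
$B_P(p)$ are real and not both zero, so
\begin{equation}\label{eq:ends}
f(p;q;P)\neq0\quad\text{if }q\in\Jcal_p\text{ or }q\notin\RR .
\end{equation}
Put $\Jcal:=\Jcal_0\cap\Jcal_\infty$, and define
\begin{align*}
\Ucal&:=\{q\in\CC: f(\ii\omega;q;P)\ne0
\text{ for all }\omega\in[0,\infty],\ P\in\Pcal\},
\qquad \Scal:=\Ucal\cap\RR,\\
\Wcal&:=\{q\in\RR: f(s;q;P)\notin(-\infty,0)
\text{ for all }s\in\HH,\ P\in\Pcal\}.
\end{align*}
The set $\Ucal$ is open and semialgebraic. It involves only nonnegative
frequencies, so it need not be symmetric about $\RR$.

By \eqref{eq:seg} and the argument principle, a real $q$ belongs to
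$\Scal$ exactly when no $f(\cdot;q;P)$ vanishes on $\HB$. We call such
constants \emph{robustly stabilizing}. We call the elements of $\Wcal$
\emph{marginally stabilizing}. Indeed, by \eqref{eq:seg} and the open
mapping theorem, a point $q\in\Jcal$ belongs to $\Wcal$ exactly when no
$f(\cdot;q;P)$ vanishes in $\HH$. We have
$\Scal\subset\Wcal\cap\Jcal$. Also $\Wcal\subset\cl\Jcal$, because
$q\in\Wcal$ gives $f(p;q;P)\ge0$, while $f(p;1;P)>0$.

By (A2), there are plants $P_\pm\in\Pcal$ with
$f(s;q;P_\pm)=1\pm(a(s)+qb(s))$, where $b=B_{P_+}\not\equiv0$. Fix
$\rho_0\ge1$ such that $b$ has no zero of modulus $\rho_0$, and put
\[
c_0:=\max_{s\in\HB,\ |s|=\rho_0}\frac{9+|a(s)|}{|b(s)|},\qquad
\Sigma_\theta:=\{0\}\cup\{z\ne0:|\arg z|\le2\theta\}.
\]
To each filter we associate $\varphi(u):=Q(e^u)$. This function is
holomorphic on $|\Im u|\le\pi/2$ and real on $\RR$.

\begin{lemma}\label{lem:con}
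Let $[e^{-t},e^t]\subset\Rcal(Q)$, $M\ge\rho_0$, and $0<L\le t-\log M$.
For $|x|\le L$, $\rho\in[1/M,M]$, $P\in\Pcal$, and
$0\le\theta\le\pi/2$,
\begin{equation}\label{eq:avoid}
f(\rho e^{\ii\theta};\varphi(x+\ii\theta);P)\ne0 .
\end{equation}
If $\theta<\pi/2$, then also
\begin{gather}
f(\rho e^{\ii\theta};\varphi(x+\ii\theta);P)\in\Sigma_\theta,\qquad
|\varphi(x+\ii\theta)|\le\frac{c_0}{\cos^2\theta},\label{eq:sector}\\
\Big|\int_{-L}^{L}\Im\varphi(x+\ii\theta)\,dx\Big|
\le\frac{2\theta c_0}{\cos^2\theta}.\label{eq:drift}
\end{gather}
\end{lemma}
\begin{proof}
The time constant $\tau=e^x/\rho$ is admissible. By \eqref{eq:slit},
$F(s):=f(s;Q(\tau s);P)$ omits $(-\infty,0]$, which gives
\eqref{eq:avoid}. Moreover, $\sqrt F$ maps $\HH$ into itself and is
positive on $(0,\infty)$. In the hyperbolic metric $|ds|/\Re s$, the
distance from $\rho e^{\ii\theta}$ to $(0,\infty)$ equals
$\log((1+\sin\theta)/\cos\theta)$ and is attained at $\rho$. The
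Schwarz--Pick lemma therefore yields
\[
|\arg F(\rho e^{\ii\theta})|\le2\theta,\qquad
|F(\rho e^{\ii\theta})|\le4F(\rho)/\cos^2\theta .
\]
Now take $\rho=\rho_0$ and $P=P_\pm$. The two values $F(\rho_0)$ are
positive with sum $2$, and the bound on $\varphi$ follows. Finally, by
Cauchy's theorem the integral in \eqref{eq:drift} equals
$\int_0^\theta\Re[\varphi(L+\ii y)-\varphi(-L+\ii y)]\,dy$.
\end{proof}

Inequality \eqref{eq:drift} acts like Bode's gain--phase relation: a
bounded filter cannot keep its imaginary part away from zero over too
many decades. This gives a bound that is independent of the filter.

\begin{proposition}\label{prop:upper}
For $0<\theta<\pi/2$ and $M\ge\rho_0$, let $Z(\theta,M)$ be the compact
set of $q\in\CC$ such that $|q|\le c_0/\cos^2\theta$ and
$f(\rho e^{\ii\theta};q;P)\in\Sigma_\theta$ for all $\rho\in[1/M,M]$ and
$P\in\Pcal$. If $d:=\operatorname{dist}(Z(\theta,M),\RR)\in(0,\infty]$,
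then
\[
\log T^*\le2\log M+\frac{2\theta c_0}{d\cos^2\theta}.
\]
\end{proposition}
\begin{proof}
Let $[e^{-t},e^t]\subset\Rcal(Q)$ with $L:=t-\log M>0$. By
\eqref{eq:sector}, $\Im\varphi(x+\ii\theta)$ has modulus at least $d$,
and hence constant sign, on $[-L,L]$. Apply \eqref{eq:drift}.
\end{proof}

Let $\Wcal_\theta$ be the set of real $q$ such that
$f(\rho e^{\ii\theta};q;P)\in\Sigma_\theta$ for all $\rho>0$ and
$P\in\Pcal$.

\begin{lemma}\label{lem:W}
If $\theta_k\uparrow\pi/2$ and $q_k\in\Wcal_{\theta_k}$, then $\{q_k\}$
is bounded and its limit points belong to $\Wcal$.
\end{lemma}
\begin{proof}
Let $c>0$. The function $f(\cdot;q_k;P)+c$ omits $(-\infty,0]$ on the
boundary of the sector $|\arg s|\le\theta_k$, including $0$ and
$\infty$. By the argument principle it has no zero in the sector. Since
$c$ is arbitrary, $f(\rho;q_k;P)\ge0$ for $\rho>0$. The plants $P_\pm$
then give $|a(\rho_0)+q_kb(\rho_0)|\le1$, so $\{q_k\}$ is bounded. For a
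limit point $q$, the function $f(\cdot;q;P)+c$ is at least $c$ on
$(0,\infty)$. By Hurwitz's theorem it has no zero in $\HH$.
\end{proof}

If $\Wcal=\emptyset$, then $\Wcal_\theta=\emptyset$ for $\theta$ near
$\pi/2$. The compact sets $Z(\theta,M)\cap\RR$ decrease in $M$ to a
subset of $\Wcal_\theta$, so one of them is empty. Thus
Proposition~\ref{prop:upper} gives a finite bound whenever
$\Wcal=\emptyset$.

The next proposition constructs filters from analytic functions.

\begin{proposition}\label{prop:lower}
Let $X\subset\CC$ be compact with $X\cap\RR\subset\Jcal$. Using
\eqref{eq:ends}, choose $M\ge1$ such that $f(\ii\omega;q;P)\ne0$ for all
$q\in X$, $P\in\Pcal$, and $\omega\in[0,\infty]\setminus[1/M,M]$. Let
$\psi:\HB\to X$ be continuous, holomorphic in $\HH$, and real on
$(0,\infty)$. If $\psi(\ii x)\in\Ucal$ for $0<x_1\le x\le x_2$, then
$T^*\ge x_2/(M^2x_1)$.
\end{proposition}
\begin{proof}
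We may assume that $I:=[Mx_1,x_2/M]$ is nonempty. For $\tau\in I$, the
function $f(s;\psi(\tau s);P)$ has no zero $s=\ii\omega$ with
$\omega\in[0,\infty]$. By symmetry and \eqref{eq:seg}, it omits
$(-\infty,0]$ on the boundary of $\HB$. The argument principle gives
\begin{equation}\label{eq:free}
f(s;\psi(\tau s);P)\ne0\quad\text{for }(s,\tau,P)\in\HB\times I\times\Pcal .
\end{equation}
This set is compact, and $\psi$ is a uniform limit of real polynomials
in $(1-s)/(1+s)$. Hence we may assume that $\psi$ is rational, stable,
and proper, while retaining \eqref{eq:free} and
$\psi(0),\psi(\infty)\in\Jcal$. It remains to correct the two ends. Let
$E$ be the closed disc with diameter $[0,1]$, which is the image of
$\HB$ under $1/(1+s)$.

We claim that $\psi_1(s):=\psi(s)+(1-\psi(0))\sigma/(s+\sigma)$
satisfies \eqref{eq:free} for small $\sigma>0$. Otherwise there are
$\sigma_k\to0$ and a convergent sequence of zeros $(s_k,\tau_k,P_k)$
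with $\sigma_k/(\tau_ks_k+\sigma_k)\to z\in E$. If $z=0$, this
contradicts \eqref{eq:free}. If $z\ne0$, then $s_k\to0$ and
$f(0;\psi(0)+(1-\psi(0))z;P)=0$ for the limit plant. The second argument
is nonreal or lies between $\psi(0)$ and $1$, contrary to
\eqref{eq:ends}. Fix such a $\psi_1$.

Similarly, $f(\infty;\psi(\infty)z;P)\ne0$ for all $z\in E$ and
$P\in\Pcal$. The function $G(s):=(1+s)^{-1}(1+\epsilon s)^{1-\nu}$ tends
to $1/(1+s)$ uniformly on $\HB$ as $\epsilon\downarrow0$. Fix $\epsilon$
so that the same nonvanishing holds for $z\in G(\HB)$. Then
$Q(s):=\psi_1(s)G(\sigma's)$ is a filter, and it satisfies
\eqref{eq:free} for small $\sigma'>0$. Indeed, as $\sigma'\to0$, bounded
zeros would contradict \eqref{eq:free} for $\psi_1$, and zeros tending
to $\infty$ would contradict the choice of $\epsilon$. Thus
$I\subset\Rcal(Q)$.
\end{proof}

\subsection{Finiteness of the Widest Range}

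\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item[(i)] If $\Jcal\cap\cl\Ucal\ne\emptyset$, then $T^*=\infty$.
\item[(ii)] If $T^*=\infty$, then $\Wcal$ contains a point of
$\Jcal\cap\cl\Ucal$ or a finite endpoint of $\Jcal$.
\end{enumerate}
In particular,
$\Scal\ne\emptyset\Rightarrow T^*=\infty\Rightarrow\Wcal\ne\emptyset$.
If no finite endpoint of $\Jcal$ belongs to $\Wcal$, then
\begin{equation}\label{eq:iff}
T^*=\infty\iff\Jcal\cap\cl\Ucal\ne\emptyset .
\end{equation}
\end{theorem}
\begin{proof}
(i) If $\Scal\ne\emptyset$, apply Proposition~\ref{prop:lower} to a
constant $\psi\in\Scal$. Otherwise, let $q\in\Jcal\cap\cl\Ucal$. The
curve selection lemma \citep{BPR06} gives a simple arc that starts at
$q$ and otherwise lies in $\Ucal$, hence on one side of $\RR$. Take a
small closed disc $X$ centered at $q$ with $X\cap\RR\subset\Jcal$, and
stop the arc when it first meets $\partial X$. The arc and its mirror
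image cut off a Jordan domain in $X$ that is symmetric about $\RR$.

Let $\psi$ map $\HH$ conformally onto this domain, with real values on
$(0,\infty)$. By Carath\'eodory's theorem, $\psi$ extends to a
homeomorphism of the closures, and $q\in\{\psi(0),\psi(\infty)\}$.
Replacing $\psi(s)$ by $\psi(1/s)$ if necessary, we may assume that the
arc corresponds to positive frequencies. Then $\psi(\ii x)\in\Ucal$ for
all small $x>0$ or for all large $x$. Proposition~\ref{prop:lower} gives
$T^*=\infty$.

(ii) Fix $\theta\in(0,\pi/2)$, and take filters with
$[e^{-t},e^t]\subset\Rcal(Q)$ and $t\to\infty$. Apply
Lemma~\ref{lem:con} with $L=\log M=t/2$. By \eqref{eq:drift}, there are
points $|x|\le t/2$ with $\Im\varphi(x+\ii\theta)\to0$. By
\eqref{eq:sector}, a subsequence of the values $\varphi(x+\ii\theta)$
converges to a point of $\Wcal_\theta$. Now let $\theta\uparrow\pi/2$.
Lemma~\ref{lem:W} and a diagonal choice give filters $Q_k$, admissible
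on $[e^{-t_k},e^{t_k}]$, such that
\[
t_k\to\infty,\qquad |x_k|\le t_k/2,\qquad\theta_k\uparrow\pi/2,\qquad
Q_k(e^{x_k+\ii\theta_k})\to q\in\Wcal .
\]
Since $\Wcal\subset\cl\Jcal$, it suffices to show that
$q\in\Jcal\setminus\Ucal$ implies $q\in\cl\Ucal$.

For such a $q$, there are $P\in\Pcal$ and $\omega_0\in(0,\infty)$ with
$f(\ii\omega_0;q;P)=0$. Here $B_P(\ii\omega_0)\ne0$, since otherwise
$A_P(\ii\omega_0)=0$ as well and every $\Rcal(Q)$ would be empty. The
time constant $\tau_k:=e^{x_k}/\omega_0$ is admissible for large $k$.
Put $F_k(s):=f(s;Q_k(\tau_ks);P)$ and, with principal branches,
\[
v_k(s):=\Re\big(F_k(s)^{1/4}\big)+\Re\big((s-\ii\omega_0)^{1/2}\big)
\ge\frac{|F_k(s)|^{1/4}+|s-\ii\omega_0|^{1/2}}{\sqrt2}.
\]
By \eqref{eq:slit}, $v_k$ is harmonic in $\HH$ and continuous up to the
imaginary axis. It tends to $\infty$ with $|s|$, so its minimum is
attained at some point $\ii\omega_k$. Since
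$v_k(\omega_0e^{\ii\theta_k})\to0$, we obtain $\omega_k\to\omega_0$ and
$F_k(\ii\omega_k)\to0$. Consequently,
$q_k:=Q_k(\ii\tau_k\omega_k)\to q$.

Because $q\in\Jcal$, there is an $M$ such that
$f(\ii\omega;q_k;P')\ne0$ for all large $k$, all $P'\in\Pcal$, and all
$\omega\in[0,\infty]\setminus[1/M,M]$. For large $k$ and every
$\omega\in[1/M,M]$, the time constant $\tau=\tau_k\omega_k/\omega$ is
admissible for $Q_k$, and $Q_k(\ii\tau\omega)=q_k$. So the same
nonvanishing holds at these frequencies. Hence $q_k\in\Ucal$ for large
$k$.
\end{proof}

\begin{remark}
For real-algebraic data, quantifier elimination \citep{BPR06} decides
both the endpoint condition and the right side of \eqref{eq:iff}. The
only case that Theorem~\ref{thm:main} leaves undecided is that
$\Jcal\cap\cl\Ucal=\emptyset$ while a finite endpoint of $\Jcal$ belongs
to $\Wcal$. At such an endpoint, some $f(\cdot;q;P)$ vanishes at $0$ or
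$\infty$. The minimum-phase setting of \citet{SJ09} is the case
$1\in\Scal$, and robust stability of the outer loop alone is the case
$0\in\Scal$.
\end{remark}

\subsection{Growth near the Threshold}

We now vary the box, keeping $P_\nom$ and $C$ fixed. Call a box
$\Pcal_0$ a \emph{nondegenerate threshold family} if it satisfies (A1),
(A2), and the following conditions.
\begin{enumerate}
\item[(C1)] $\Wcal(\Pcal_0)=\{q_0\}$ with $q_0\in\Jcal(\Pcal_0)$.
\item[(C2)] There is $\gamma$ with $0<|\gamma|<\pi$ such that, for every
$P\in\Pcal_0$, every zero $\ii\omega$, $\omega>0$, of $f(\cdot;q_0;P)$
is simple and satisfies $\Re(e^{\ii\gamma}B_P/\partial_sf)>0$.
\end{enumerate}
Along a simple zero, $ds/dq=-B_P/\partial_sf$. Thus (C2) says that one
complex direction of $q$ damps all marginal modes to first order. Since
$\Scal$ is open in $\RR$, (C1) implies $\Scal(\Pcal_0)=\emptyset$.

The \emph{modulus} of a family of curves is the infimum of
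$\iint\varrho^2$ over Borel metrics $\varrho\ge0$ that give each curve
length at least one. It is conformally invariant and subadditive, and it
does not decrease when curves are replaced by subcurves
\citep[Chapter~4]{A73}. The metric $1/d$ on the $d$-neighborhood of a
set gives the following fact.
\begin{enumerate}
\item[($*$)] The curves of diameter at least $d$ that meet a bounded set
have modulus at most $d^{-2}$ times the area of its $d$-neighborhood.
\end{enumerate}
For an open disc $V$ centered at $q_0$, let $m(\Pcal)$ be the modulus of
the curves in $V$ that join $\RR$ to $\cl\Ucal(\Pcal)$.

\begin{theorem}\label{thm:mod}
Let $\Pcal_0$ be a nondegenerate threshold family, and fix a
sufficiently small disc $V$. There is a constant $c$ with the following
property. For every box $\Pcal\supset\Pcal_0$ sufficiently close to
$\Pcal_0$, either $T^*(\Pcal)=m(\Pcal)=\infty$, or both are finite and
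\[
\Big|\log T^*(\Pcal)-\frac{\pi}{2}\,m(\Pcal)\Big|\le c .
\]
\end{theorem}
\begin{proof}
We take $0<\gamma<\pi$. The case $\gamma<0$ is the mirror image,
obtained by using $\varphi(-u)$ and $\psi(1/s)$ below. Put
$\mu:=2\gamma/\pi\in(0,2)$, and use real coordinates $(\xi,\zeta)$
defined by $q=q_0+\xi+\zeta e^{\ii\gamma}$. All $O(1)$ terms are
independent of $\Pcal$ and of the filter.

\medskip\noindent\textbf{Step 1: Local shape of $\Ucal$.}
As $(q,\Pcal)\to(q_0,\Pcal_0)$, zeros of $f(\cdot;q;P)$ in the closed
first quadrant can accumulate only at the zeros in (C2). Hence there are
a closed disc $X$ centered at $q_0$ and a number $M\ge\rho_0$ such that,
for $\Pcal$ near $\Pcal_0$, we have $X\cap\RR\subset\Jcal(\Pcal)$ and
the following holds for all $q\in X$.
\begin{enumerate}
\item[(a)] Every zero of $f(\cdot;q;P)$ in the closed first quadrant is
simple and satisfies $1/M<|s|<M$ and $\arg s>\pi/4$. At such a zero,
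$\Re(e^{\ii\gamma'}B_P/\partial_sf)>0$ for all $\gamma'$ in a fixed open
interval around $\gamma$.
\end{enumerate}
This has two consequences for $q\in X$.
\begin{enumerate}
\item[(b)] If some plant has a zero with $0\le\arg s\le\theta\le\pi/2$,
then some plant has a zero with $\arg s=\theta$ and $1/M<|s|<M$.
\item[(c)] If $q\notin\Ucal$, then every point
$q-\epsilon e^{\ii\gamma'}\in X$ with $\epsilon>0$ gives some plant a
zero in the open first quadrant. By (b), that point is not in $\Ucal$.
\end{enumerate}
For (b), move along $P_\lambda$ to $P_\nom$, where $f\equiv1$. The zeros
must leave the sector, and (a) permits no other exit. For (c), follow a
zero from the imaginary axis as $\epsilon$ increases. By (a), its real
part increases and it stays in the quadrant.

Let $\cl V$ lie in the interior of $X$, and choose $r>0$ with
$\{|\xi|\le r,\ |\zeta|\le r\}\subset V$. By (C1) and (c), each point of
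this parallelogram with $\zeta\le0$, except $q_0$, gives some
$P\in\Pcal_0$ a zero in the open first quadrant. By continuity and
compactness, there are $\eta\in(0,r)$ and $\theta_1<\pi/2$ such that
each point of
\[
Y:=\{r/2\le|\xi|\le r,\ |\zeta|\le\eta\}\cup\{|\xi|\le r,\ \zeta=-\eta\}
\]
gives such a zero with $\arg s<\theta_1$. Put
$\Delta:=\{|\xi|<r,\ |\zeta|<\eta\}$. By (c),
\[
\Ucal(\Pcal)\cap\cl\Delta=\{q\in\cl\Delta:\zeta>g(\xi)\}
\]
for a function $0\le g\le\eta$ with $g=\eta$ on $|\xi|\ge r/2$. We
extend $g$ to $\RR$ by the value $\eta$. Since (c) holds for an interval
of directions, $g$ is Lipschitz, uniformly in $\Pcal$.

By (c) and (C1), $q_0+(\eta/4)e^{\ii\gamma}\in\Ucal(\Pcal_0)$, and this
persists for $\Pcal$ near $\Pcal_0$. Hence $g\le\eta/2$ on a fixed
interval $|\xi|\le r'$. Moreover,
\begin{equation}\label{eq:touch}
\Ucal(\Pcal)\subset\Ucal(\Pcal_0),\qquad
\cl\Ucal(\Pcal_0)\cap\RR\cap\cl V\subset\{q_0\},
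\end{equation}
because the other real points of $\cl V$ give zeros in the open
quadrant. If $g(0)=0$, then $T^*=\infty$ by Theorem~\ref{thm:main}, and
circular arcs about $q_0$ show that $m=\infty$. Otherwise $g>0$
everywhere, and $m<\infty$ by ($*$). We assume this from now on and put
$\Omega:=\{0<\zeta<g(\xi)\}$.

\medskip\noindent\textbf{Step 2: Lower bound.}
Let $m'$ be the modulus of the curves in
$\Omega':=\Omega\cap\{|\xi|<r'\}$ that join its bottom to its top. By
\eqref{eq:touch}, for a small fixed $d$, every curve counted in $m$ with
diameter less than $d$ contains such a curve. Thus $m\le m'+O(1)$ by
($*$).

Reflect $\Omega'$ across $\RR$, and let $\psi_0$ map $\HH$ conformally
onto the doubled domain, real and increasing on $(0,\infty)$. The top of
$\Omega'$ corresponds to a segment $\ii[x_1,x_2]$. In the coordinate
$\log s$, the metric $2/\pi$ on
$[\log x_1-\pi/2,\log x_2+\pi/2]\times[0,\pi/2]$ is admissible for $m'$.
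Hence $(\pi/2)m'\le\log(x_2/x_1)+\pi$.

Put $\psi(s):=\psi_0(s)+\epsilon(s/(1+\sigma s))^\mu$. For small
$\sigma>0$, the added term has argument close to $\gamma$ on
$\ii[x_1,x_2]$. For small $\epsilon>0$, it follows that
$\psi(\ii[x_1,x_2])\subset\Ucal$ and $\psi(\HB)\subset X$.
Proposition~\ref{prop:lower} gives $\log T^*\ge(\pi/2)m-O(1)$.

\medskip\noindent\textbf{Step 3: Localization of an arbitrary filter.}
We claim that there is $\ell\ge\log M$ such that
$[e^{-t},e^t]\subset\Rcal(Q)$ implies
\begin{equation}\label{eq:loc}
\varphi(u)\in\Delta\quad\text{for }|\Re u|\le t-\ell,\ |\Im u|\le\theta_1 .
\end{equation}
It suffices to prove this for $\Pcal_0$. Let $\Fcal$ be the set of
functions holomorphic on $|\Im u|<\pi/2$ and real on $\RR$ that satisfy
\eqref{eq:sector} for all $x\in\RR$, $\rho>0$, $0\le\theta<\pi/2$, and
$P\in\Pcal_0$. This set is invariant under real translations, and it is
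compact by Montel's theorem. If the claim failed, translates of filters
would converge to a member of $\Fcal$ other than the constant $q_0$.

Fix $\theta\in(0,\pi/2)$. The real values that members of $\Fcal$ take
on $|\Im u|\le\theta$ form a compact set. By the open mapping theorem,
its maximum is attained on $|\Im u|=\theta$ or by a constant member. In
both cases the maximum belongs to $\Wcal_\theta$, and the same holds for
the minimum. By Lemma~\ref{lem:W} and (C1), both tend to $q_0$ as
$\theta\uparrow\pi/2$. So every member of $\Fcal$ equals $q_0$ on $\RR$,
and hence everywhere. This proves the claim.

\medskip\noindent\textbf{Step 4: Upper bound.}
Let $[e^{-t},e^t]\subset\Rcal(Q)$ for the box $\Pcal$, with
$L:=t-\ell-1>0$. Define
\[
\Ocal:=\{u=x+\ii y:\ |x|<L,\ 0<y<\pi/2,\ \varphi(u)\in\Delta\}.
\]
By \eqref{eq:loc}, $\Ocal$ contains all points with $|x|<L$ and
$0<y\le\theta_1$. Call a point of $\partial\Ocal$ an \emph{upper point}
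if $|x|<L$ and $y>0$. Each upper point is of one of two types.
\begin{enumerate}
\item[(1)] $y=\pi/2$. Then \eqref{eq:avoid} and (a) give
$\varphi(u)\in\Ucal$, so $\zeta>g(\xi)$ at $\varphi(u)$.
\item[(2)] $\varphi(u)\in\partial\Delta$. Then $y>\theta_1$, and (b) with
\eqref{eq:avoid} excludes $\varphi(u)\in Y$. So $\zeta=\eta$ at
$\varphi(u)$.
\end{enumerate}

To control the vertical sides, put
\[
h(u):=e^{\mu(u-L)}-e^{-(2-\mu)(u+L)} .
\]
On $[-L,L]\times[0,\pi/2]$ we have $|h|\le2$ and $\Im h\ge0$. On the top
side, $h$ is a positive multiple of $e^{\ii\gamma}$. On the vertical
sides, $\Im h$ is at least a fixed positive multiple of $y$. Also
$|\Im\varphi|=O(y)$ on $\cl\Ocal$. This follows from \eqref{eq:loc} and
Cauchy's estimate if $y\le\theta_1/2$, and from $\varphi\in\cl\Delta$
otherwise. Hence there is a fixed $c_1$ such that
\[
c_1\Im h\ge\max\{y,|\Im\varphi|\}\quad\text{on }\cl\Ocal\cap\{|x|=L\}.
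\]
Put $\tilde\varphi:=\varphi+c_1h$. At upper points of both types,
$\tilde\varphi$ lies in $\{\zeta\ge g(\xi)\}$. Thus
$\Im\tilde\varphi\ge0$ on $\partial\Ocal$, and therefore in $\Ocal$.

Let $H$ map $\Omega$ conformally onto $0<\Im u<\pi/2$, with $\RR$ mapped
increasingly onto $\RR$. It extends analytically across $\RR$. Define
$w:=\Im H$ on $\cl\Omega$ and $w:=\pi/2$ on $\{\zeta\ge g(\xi)\}$. Then
$w$ is continuous on the closed upper half-plane and superharmonic in
its interior, so $w\circ\tilde\varphi$ is superharmonic in $\Ocal$. The
inequality
\[
w(\tilde\varphi(u))\ge y-c_1\Im h(u)
\]
holds on $\partial\Ocal$. Both sides vanish on the bottom, the right
side is nonpositive on the vertical sides, and the left side equals
$\pi/2$ at upper points. By the minimum principle, it holds in $\Ocal$.
Dividing by $y$ and letting $y\downarrow0$ gives
$(H\circ\tilde\varphi)'(x)\ge1-c_1h'(x)$. With $R:=r+2c_1$, integration
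yields
\begin{equation}\label{eq:len}
2L\le\Lambda+4c_1,\qquad \Lambda:=H(q_0+R)-H(q_0-R).
\end{equation}

The preimages under $H$ of the vertical segments above
$H([q_0-R,q_0+R])$ have modulus $2\Lambda/\pi$. They join $\RR$ to the
graph of $g$. For a small fixed $d$, those of diameter less than $d$ end
at points where $g<\eta$. They therefore lie in $V$ and end in
$\cl\Ucal$. By ($*$), the others have modulus $O(1)$. Thus
$\Lambda\le(\pi/2)m+O(1)$, and \eqref{eq:len} gives
$2t\le(\pi/2)m+O(1)$.
\end{proof}

The modulus can be evaluated when $\Ucal$ leaves the real axis at a
smooth point or at a corner.

\begin{corollary}\label{cor:laws}
In Theorem~\ref{thm:mod}, let $\gamma>0$ and $\Pcal_k\to\Pcal_0$, and
suppose that $d_k:=\operatorname{dist}(\Ucal(\Pcal_k)\cap V,\RR)$ is
positive and tends to zero.
\begin{enumerate}
\item[(i)] Suppose that $\Ucal(\Pcal_k)$ is given near $q_0$ by
$\Im q>G_k(\Re q)$, where $G_k\to G_0$ in $C^2$ and
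$G_0''(q_0)=\kappa>0$. Then
\[
\log T^*(\Pcal_k)\sim\frac{\pi^2}{\sqrt{2\kappa d_k}} .
\]
\item[(ii)] Suppose that $\Ucal(\Pcal_k)$ is given near $q_0$ by the
region between two arcs issuing from a point $z_k$. Suppose that they
converge in $C^1$ to regular arcs leaving $q_0$ in directions $\gamma_1$
and $\pi-\gamma_2$, where $0<\gamma_1<\pi-\gamma_2<\pi$. Then
\[
\log T^*(\Pcal_k)\sim
\frac\pi2\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big)\log\frac1{d_k}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:touch} and ($*$), restricting the curves to a fixed smaller
neighborhood of $q_0$ changes $m$ by $O(1)$.

(i) Write $q=x+\ii y$, and integrate over a small fixed interval on
which $\kappa/2\le G_k''\le2\kappa$. Vertical segments and the metric
$|\nabla(y/G_k(x))|$ on $0<y<G_k(x)$ give, respectively,
\[
\int\frac{dx}{G_k}\le m\le\int\frac{1+(G_k')^2/3}{G_k}\,dx+O(1).
\]
The ratio $(G_k')^2/G_k$ is uniformly bounded. Taylor expansion at the
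minimum of $G_k$ gives $\int dx/G_k\sim\pi\sqrt{2/(\kappa d_k)}$.

(ii) Fix a small $\epsilon>0$, and use polar coordinates
$(\rho,\vartheta)$ about $\Re z_k$. For large fixed $K$ and all large
$k$, the two arcs lie within $\epsilon$ of the angles $\gamma_1$ and
$\pi-\gamma_2$ in the annulus $Kd_k<\rho<1/K$. Circular arcs give
$m\ge\sum_j(\gamma_j+\epsilon)^{-1}\log(1/d_k)-O(1)$. For curves inside
the annulus, use the metrics $1/((\gamma_j-\epsilon)\rho)$ on the two
sectors of opening $\gamma_j-\epsilon$ adjacent to $\RR$. All other
curves contribute $O(1)$ by ($*$). Hence
$m\le\sum_j(\gamma_j-\epsilon)^{-1}\log(1/d_k)+O(1)$. Let
$\epsilon\downarrow0$.
\end{proof}

\subsection{The Time-Scale Margin of a Single Plant}

The proofs above use the segments \eqref{eq:seg}, but the obstruction
does not depend on them. Let $P=N/D\ne0$ be a single strictly proper real
rational plant in coprime form. Its \emph{time-scale margin} is the
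supremum of all $T$ such that one proper real rational controller
internally stabilizes $P(\tau s)$ for every $\tau\in[1,T]$.

\begin{theorem}\label{thm:single}
If the time-scale margin of $P$ is infinite, then $N$, or $D+qN$ for
some real $q$, has no zero in $\HH$. Conversely, the margin is infinite
if one of these polynomials is Hurwitz.
\end{theorem}
\begin{proof}
The converse is classical. If $D+qN$ is Hurwitz, use the gain $q$. If
$N$ is Hurwitz and the relative degree is $\nu$, use
$\pm\kappa((1+s)/(1+\sigma s))^{\nu-1}$, with $\kappa$ large and then
$\sigma$ small.

For the first assertion, put $W:=-1/P$. There are controllers $K_j$ and
$t_j\to\infty$ such that $\varphi_j(u):=K_j(e^u)$ satisfies
$\varphi_j(u)\ne W(e^{u+t})$ on the Riemann sphere for $|\Im u|<\pi/2$
and $|t|\le t_j$. Let $\Fcal$ be the set of locally uniform spherical
limits of subsequences of translates $\varphi_j(\cdot+x_j)$ with
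$t_j-|x_j|\to\infty$. Near any point, three functions $W(e^{u+t})$ have
distinct values. Montel's theorem, applied to the cross ratio, shows
that every such sequence of translates is normal. Thus $\Fcal$ is
nonempty, compact, and invariant under real translations.

By Hurwitz's theorem, for $\varphi\in\Fcal$ and $t\in\RR$, the equation
$\varphi(u)=W(e^{u+t})$ holds nowhere or identically. If $\Fcal$
contains a constant $q\in\RR\cup\{\infty\}$, then $W$ omits $q$ in
$\HH$, as required. Suppose that it contains no constant. The identical
case is then impossible, since translates of $W(e^u)$ tend to $\infty$.
Letting $t\to\infty$ and using Hurwitz's theorem again, we see that no
member of $\Fcal$ has a pole. By compactness, each member is bounded on
every strip $|\Im u|\le\theta<\pi/2$.

Fix $\varphi\in\Fcal$. It has no limit as $x\to+\infty$ on $\RR$, since
such a limit would produce a constant in $\Fcal$. Hence it takes some
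real value $q$ at arbitrarily large $x$. Suppose that
$W(\rho_1e^{\ii\theta})=q$ for some $\rho_1>0$ and $0\le\theta<\pi/2$.
The function
\[
\Phi(x,\rho):=\varphi(x+\ii\theta)-W(\rho e^{\ii\theta})
\]
never vanishes, so $\theta>0$. Let $\rho_2\in(\rho_1,\infty]$ be the
first radius beyond $\rho_1$ at which $W(\rho e^{\ii\theta})=\infty$.
Choose $\rho_3\in(\rho_1,\rho_2)$ with
$|W(\rho_3e^{\ii\theta})|>\sup_x|\varphi(x+\ii\theta)|$.

The net change of $\arg\Phi$ around $[x',x'']\times[\rho_1,\rho_3]$ is
zero. On the side $\rho=\rho_3$ the change is less than $\pi$ in
modulus. On each side with $x$ fixed it is at most $2\pi\deg D$, because
$\Phi$ is rational in $\rho$ of degree $\deg D$. Hence the change of
$\arg(\varphi-q)$ along $[x',x'']\pm\ii\theta$ is bounded independently
of $x'$ and $x''$.

Fix $x'$ so that $\varphi\ne q$ on $x'+\ii[-\theta,\theta]$. Let
$x''\to\infty$ along a sequence for which $\varphi(\cdot+x'')$ converges
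to a member of $\Fcal$ that omits $q$ on $\ii[-\theta,\theta]$. This can
be arranged by a shift, since the limit is nonconstant. The changes of
argument along the vertical sides are then bounded as well. By the
argument principle, $\varphi-q$ has only finitely many real zeros beyond
$x'$, which is a contradiction. By conjugate symmetry, $W$ omits $q$ in
all of $\HH$.
\end{proof}

For instance, $P=(s-1)/(s(s-2))$ has a finite time-scale margin, because
$s-1$ and all polynomials $s^2+(q-2)s-q$ have a zero in $\HH$.

\section{Examples}

First consider the example of \citet{CK26}:
\[
C=\frac1{s+1},\qquad P=\frac{s^2+(1+k)s+5}{(s+1)^3},\qquad k\in[-1.2,1],
\]
with $k=0$ nominal. The filter used there has two admissible intervals,
and the wider one has endpoint ratio about $6.72$. For $q=1/2$, the
polynomial $N_\nom\chi_\nom f$ is
\[
s^6+(5+\tfrac12k)s^5+(16+2k)s^4+(32+4k)s^3+(46+3k)s^2+(31+\tfrac{11}2k)s+30 .
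\]
Write its value at $\ii\omega$ as $p_e(\omega^2)+\ii\omega p_o(\omega^2)$.
Then
\[
\begin{array}{c|ccccc}
\omega^2&0&1.05&2&4&6\\ \hline
p_e&30&-1.817625-0.945k&-6+2k&38+20k&114+54k\\
p_o&31+5.5k&2.9125+1.85125k&-13-0.5k&-17-2.5k&19-0.5k
\end{array}
\]
Each entry has constant sign for $k\in[-1.2,1]$. The cubic $p_e$ has its
roots in $(0,1.05)$, $(2,4)$, and $(6,\infty)$. The quadratic $p_o$ has
its roots in $(1.05,2)$ and $(4,6)$. Thus $1/2\in\Scal$ and
$T^*=\infty$. By the proof of Proposition~\ref{prop:lower}, the
second-order filters
\[
Q(s)=\frac{s/2+\sigma}{(s+\sigma)(1+\sigma's)}
\]
already give arbitrarily wide intervals. In this example, the short
range is due to the filter.

Next consider
\[
C=1,\qquad P=\frac{3s^2+\beta s+3}{s^3-s-2},\qquad
\beta\in[-\varepsilon,5],\qquad 0\le\varepsilon<6,
\]
with $\beta=4$ nominal. The zeros of $N$ lie on the unit circle and
those of $D$ do not, so every plant is coprime. We have
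$\chi_\nom=(s+1)^3$, $\Jcal=\RR$, and
\[
f(s;q;P)=\frac{s}{3s^2+4s+3}
\Big[\beta+3\Big(s+\frac1s\Big)+(q-1)(\beta-4)S(s)\Big],\qquad
S(s):=\frac{s^3-s-2}{(s+1)^3}.
\]
Direct calculation gives
\[
\Re S(\ii\omega)=\frac{(\omega^2-1)(\omega^4-\omega^2+2)}{(1+\omega^2)^3},
\qquad S(\ii)=\ii,\qquad S'(\ii)=-\frac{1+\ii}2 .
\]
For $z:=q-1$ and $\beta$ near zero, the zero of $f$ near $\ii$ is
\begin{equation}\label{eq:root}
s=\ii-\frac\beta6+\frac{2\ii}3z+\frac29z^2+O(|z|^3+|\beta z|+\beta^2).
\end{equation}

Take $\beta=0$ and a real $q\ne1$. A zero $\ii\omega$ with $\omega>0$
would require $\Re S(\ii\omega)=0$, hence $\omega=1$, where the bracket
equals $-4\ii(q-1)\ne0$. So the number of zeros in $\HH$ is constant on
$q<1$ and on $q>1$. By \eqref{eq:root}, it is positive on both. At $q=1$
we have $f=N/N_\nom$. Therefore $\Wcal=\{1\}$ for $\varepsilon=0$, and
$\Wcal=\emptyset$ for $\varepsilon>0$.

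For $\varepsilon=0$, the only zero in (C2) is $s=\ii$ at $\beta=0$, and
\eqref{eq:root} verifies (C2) with $\gamma=\pi/2$. For small
$\varepsilon$, the real part of \eqref{eq:root} is largest at
$\beta=-\varepsilon$. By the implicit function theorem, $\Ucal$ is given
near $1$ by $\Im q>G_\varepsilon(\Re q)$, where $G_\varepsilon$ is
jointly analytic and
\[
G_\varepsilon(1+\xi)=\frac\varepsilon4+\frac{\xi^2}3
+O(|\xi|^3+\varepsilon|\xi|+\varepsilon^2).
\]
Theorem~\ref{thm:main} gives $T^*=\infty$ for $\varepsilon=0$, although
no constant is robustly stabilizing. It gives $T^*<\infty$ for every
$\varepsilon\in(0,6)$. Corollary~\ref{cor:laws}(i), with $\kappa=2/3$
and $d\sim\varepsilon/4$, yields
\[
\log T^*\sim\pi^2\sqrt{3/\varepsilon}\qquad(\varepsilon\downarrow0).
\]
Here the non-minimum-phase members limit the range for filters of every
order.

\begin{thebibliography}{99}

\bibitem[Ahlfors(1973)]{A73}
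Ahlfors, L.~V. (1973). \emph{Conformal Invariants: Topics in Geometric
Function Theory}. McGraw-Hill.

\bibitem[Basu et~al.(2006)]{BPR06}
Basu, S., Pollack, R. and Roy, M.-F. (2006). \emph{Algorithms in Real
Algebraic Geometry}, 2nd edn. Springer.

\bibitem[Blondel(1994)]{B94}
Blondel, V. (1994). \emph{Simultaneous Stabilization of Linear Systems}.
Springer.

\bibitem[Brune(1931)]{B31}
Brune, O. (1931). Synthesis of a finite two-terminal network whose
driving-point impedance is a prescribed function of frequency.
\emph{Journal of Mathematics and Physics} 10, 191--236.

\bibitem[Chang and Kim(2026)]{CK26}
Chang, H. and Kim, H. (2026). Exact characterization of admissible
bandwidths for linear disturbance observers. arXiv preprint, October
2026.

\bibitem[Khargonekar and Tannenbaum(1985)]{KT85}
Khargonekar, P.~P. and Tannenbaum, A. (1985). Non-Euclidian metrics and
the robust stabilization of systems with parameter uncertainty.
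\emph{IEEE Transactions on Automatic Control} 30(10), 1005--1013.

\bibitem[Kim and Chen(2026)]{KC26}
Kim, H. and Chen, W.-H. (2026). Finite global $H_\infty$ optimization of
the Q-filter time constant for nominal-response recovery in SISO
disturbance observers under parametric plant uncertainty.
arXiv:2611.01385.

\bibitem[Middleton and Miller(2007)]{MM07}
Middleton, R.~H. and Miller, D.~E. (2007). On the achievable delay
margin using LTI control for unstable plants. \emph{IEEE Transactions on
Automatic Control} 52(7), 1194--1207.

\bibitem[Sariyildiz and Ohnishi(2013)]{SO13}
Sariyildiz, E. and Ohnishi, K. (2013). Bandwidth constraints of
disturbance observer in the presence of real parametric uncertainties.
\emph{European Journal of Control} 19(3), 199--205.

\bibitem[Shim and Jo(2009)]{SJ09}
Shim, H. and Jo, N.~H. (2009). An almost necessary and sufficient
condition for robust stability of closed-loop systems with disturbance
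observer. \emph{Automatica} 45(1), 296--299.

\bibitem[Tannenbaum(1980)]{T80}
Tannenbaum, A. (1980). Feedback stabilization of linear dynamical plants
with uncertainty in the gain factor. \emph{International Journal of
Control} 32(1), 1--16.

\end{thebibliography}
\end{document}
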